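# Sharp Last-iterate Rates of the Shuffling Momentum Gradient Method under the Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Xu (2025) proved that the last iterate of the shuffling momentum gradient (SMG) method approaches a stationary point at the rate $\mathcal O(1/T)$ when the local Łojasiewicz exponent is $\theta=1/2$. They asked whether uniform sampling improves this rate. We show that it does, and we determine the worst-case asymptotic rate for every $\theta\in[1/2,1)$. With $n$ components, momentum $\beta$ and $T$ epochs, the distance to the limit has order

$$\Big(\frac{1-\beta}{n^{\kappa}T}\Big)^{\frac{1-\theta}{3\theta-1}}.$$

Here $\kappa=0$ for arbitrary permutations, $\kappa=1/2$ for random reshuffling, and $\kappa=1$ for random reshuffling when the objective is $C^2$ near the limit. In each case we prove a lower bound that matches in all problem parameters, up to a factor depending only on $\theta$. The lower bounds cover all non-increasing stepsizes that are at most $1/(20nL)$ and vanish faster than $1/\log t$. Finally, we show that increasing the momentum geometrically to one gives a better exponent in $T$, and linear convergence when $\theta=1/2$.

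**Keywords:** shuffling momentum gradient, random reshuffling, last-iterate convergence, Kurdyka-Łojasiewicz inequality, lower bounds

## 1. Introduction

Training a model on $n\ge2$ samples leads to the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

with smooth and possibly non-convex losses $f_i$. Shuffling methods process each loss once per epoch, in the order given by a permutation $\pi^t$. In random reshuffling (RR), these permutations are independent and uniform. The SMG method of Tran et al. (2021) adds a momentum term that is refreshed once per epoch, and it reduces to the plain shuffling method when the momentum parameter is zero.

Liang and Xu (2025) showed that the whole SMG sequence converges under the Kurdyka-Łojasiewicz (KL) inequality. Their rate $\|\tilde x_T-x^*\|=\mathcal O(1/T)$ concerns the exponent $\theta=1/2$ and shows no benefit from either sampling or momentum. Their Remark 5 leaves the effect of uniform sampling open. We determine both effects for all $\theta\in[1/2,1)$.

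### 1.1 Related work

The role of $n$ is well understood under strong convexity. Gürbüzbalaban et al. (2021) analyzed RR by separating the epoch error into a bias and a fluctuation. Safran and Shamir (2020) proved the lower bound $\Omega((nT)^{-2}+n^{-1}T^{-3})$ for the objective gap on quadratics. Rajput et al. (2020) and Cha et al. (2023) obtained $\Omega(n^{-1}T^{-2})$ without second-order smoothness. These lower bounds concern constant stepsizes. Li (2026) attained the rate of the quadratic case, up to logarithms, when the strongly convex average has a Lipschitz or suitably Hölder Hessian. Under a global Polyak-Łojasiewicz inequality, Ahn et al. (2020) and Nguyen et al. (2021) proved the rate $\tilde{\mathcal O}(n^{-1}T^{-2})$ for function values.

Under a local KL inequality, Li et al. (2023) established convergence and rates for the iterates of RR. The best exponent we know of is $(1-\theta)/(3\theta-1)$; see Qiu et al. (2024a, Theorem 4 and Remark 5). Qiu et al. (2024b) treated heavy-ball and Nesterov momentum without coercivity. Mordukhovich and Pérez-Aros (2026) treated inexact proximal reshuffling, assuming the KL property at only one accumulation point and no quasi-additivity of the desingularizing function. These KL analyses apply to every sequence of permutations, so they do not distinguish random orders from adversarial ones. We know of no earlier sampling gain, or matching lower bound for $\theta>1/2$, for shuffling iterates in this setting.

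Our proofs borrow several tools:

- Momentum-corrected iterates are standard; see Qiu et al. (2024b).
- Subtracting the tail of a convergent noise series is classical in stochastic approximation (Kushner and Yin, 2003).
- The transposition coupling in Lemma 2 follows Nagaraj et al. (2019). That second-order regularity is needed only for the average was shown in the strongly convex case by Li (2026).
- The lower bounds cited above use separate coordinates for different stepsize ranges, and Rajput et al. (2020) use a kink in the gradient to turn oscillation into bias. For $\theta>1/2$, the distance we must certify is much larger than the oscillation, so we construct a sequence of barriers accumulating at the minimizer.

### 1.2 Contribution

- **Upper bounds (Theorem 3).** We prove the rate in the abstract, with explicit dependence on all parameters. For $\theta=1/2$ and the stepsize of Liang and Xu, RR gives $\mathcal O((1-\beta)/(\sqrt n\,T))$ almost surely. It gives $\mathcal O((1-\beta)/(nT))$ if $F$ is $C^2$ near the limit. The limit need not be isolated or a local minimizer.
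- **Matching lower bounds (Theorem 4).** The dependence on $T$, $n$, $\beta$, the smoothness constant, the variance and the Łojasiewicz constant is sharp, even for coercive objectives with one stationary point.
- **Increasing momentum (Theorem 5).** With a constant stepsize and momentum tending geometrically to one, the exponent improves to $(1-\theta)/(2\theta-1)$ for $\theta>1/2$. Convergence is linear for $\theta=1/2$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. All limits are taken with the problem, including $n$, fixed. For a permutation $\pi$ of $[n]$, let

$$\zeta_i(x)=\nabla f_i(x)-\nabla F(x),\qquad \sigma(x)^2=\frac1n\sum_{i=1}^n\|\zeta_i(x)\|^2,\qquad P_i^\pi(x)=\sum_{j=1}^i\zeta_{\pi(j)}(x).$$

## 2. Algorithm and Assumptions

### 2.1 Shuffling momentum gradient algorithm

We allow the momentum parameter to depend on the epoch. The method studied by Liang and Xu is the case $\beta_t\equiv\beta$.

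> **Algorithm 1 (SMG).** Choose $\tilde x_0\in\mathbb R^d$ and set $v_0=0$. For $t=1,2,\dots$:
>
> 1. Set $x_0^t=\tilde x_{t-1}$ and choose a permutation $\pi^t$.
> 2. For $i=0,\dots,n-1$, compute $g_i^t=\nabla f_{\pi^t(i+1)}(x_i^t)$ and
> $$x_{i+1}^t=x_i^t-\alpha_t\big(\beta_tv_{t-1}+(1-\beta_t)g_i^t\big).$$
> 3. Set $\tilde x_t=x_n^t$ and $v_t=\frac1n\sum_{i=0}^{n-1}g_i^t$.

We abbreviate $x_t=x_0^t=\tilde x_{t-1}$ and put

$$\eta_t=n\alpha_t,\qquad \varepsilon_t=(1-\beta_t)\eta_t,\qquad \gamma_t=\varepsilon_t/n,\qquad h_t=\varepsilon_t+\beta_{t+1}\eta_{t+1}.$$

Summing the inner steps gives $x_{t+1}=x_t-\beta_t\eta_tv_{t-1}-\varepsilon_tv_t$. Hence the corrected iterates $y_t=x_t-\beta_t\eta_tv_{t-1}$ satisfy

$$y_{t+1}=y_t-h_tv_t.\tag{2}$$

### 2.2 Basic assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i$ is bounded below by $f^*$.

Assumption 1 is in force throughout. By the descent lemma, it implies

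$$\sigma(x)^2+\|\nabla F(x)\|^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le2L(F(x)-f^*).\tag{3}$$

**Assumption 2.** The stepsizes $\alpha_t>0$ are non-increasing, the parameters $\beta_t\in[0,1)$ are non-decreasing, and both are deterministic. Moreover, $L\eta_t\le1/20$ for all large $t$, and

$$\sum_t\eta_t=\infty,\qquad\sum_t(1-\beta_t)\eta_t^2<\infty.$$

Monotonicity implies that $\varepsilon_t$ is non-increasing and $\eta_{t+1}\le h_t\le2\eta_t$. For constant momentum, $h_t$ is also non-increasing and $h_t\le\eta_t$.

## 3. Convergence and Error Analysis for Non-convex Objectives

The results of this section need no KL inequality. They are proved in Appendix B.

### 3.1 Last-iterate convergence of SMG

Call $\{y_t\}$ an *inexact gradient sequence* with steps $h_t$ and tolerances $e_t$ if, for all large $t$,

$$y_{t+1}=y_t-h_td_t,\qquad\|d_t-\nabla F(y_t)\|\le\tfrac14\|\nabla F(y_t)\|+e_t,\qquad0<Lh_t\le\tfrac1{10},\tag{4}$$

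where $e_t>0$ is non-increasing, $\sum_th_t=\infty$ and $\sum_th_te_t<\infty$. We write $G_t=\|\nabla F(y_t)\|$.

**Lemma 1.** *Under Assumption 2 and for any permutations, the corrected iterates form an inexact gradient sequence with $d_t=v_t$. The tolerances can be taken to be a constant multiple of*

$$\bar e_t=8^{-t}+\sum_{j\ge0}8^{-j}\varepsilon_{(t-j)\vee1}.$$

**Theorem 1.** *Under Assumption 2 and for any permutations, $F(x_t)$ and $F(y_t)$ have a common finite limit. Moreover, $\nabla F(x_t)$, $v_t$ and $x_t-y_t$ tend to zero.*

### 3.2 The bias of one epoch

Define

$$V_t(\pi)=\frac1n\sum_{i=0}^{n-1}\nabla f_{\pi(i+1)}\big(x_t-\gamma_tP_i^\pi(x_t)\big),$$

and let $\bar V_t$ be its average over all $n!$ permutations. The three values of $\kappa$ come from the three bounds in the next lemma.

**Lemma 2.** *Let $\beta_t\equiv\beta$ and $\eta_t\to0$. Along any trajectory on which $x_t$ converges to a stationary point $x^*$,*

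$$y_t=x_t+o(\eta_t),\qquad x_i^t=x_t-\gamma_tP_i^{\pi^t}(x_t)+o(\eta_t),\qquad v_t=V_t(\pi^t)+o(\eta_t).\tag{5}$$

*Furthermore:*

*(a) $\|V_t(\pi)-\nabla F(x_t)\|\le L\varepsilon_t\sigma(x_t)$ for every $\pi$.*

*(b) $\|\bar V_t-\nabla F(x_t)\|\le L\varepsilon_t\sigma(x_t)/\sqrt n$.*

*(c) If $F$ is $C^2$ near $x^*$, then $\|\bar V_t-\nabla F(x_t)\|\le L\varepsilon_t\sigma(x_t)/n+o(\eta_t)$.*

## 4. Strong Limit-point Convergence and Sharp Rates

We first establish convergence, then the upper and lower bounds. The proofs are in Appendix C.

### 4.1 Definitions

**Definition 1 (Li et al., 2023).** A *desingularizing function* is a continuous concave function $\rho:[0,r_0)\to[0,\infty)$ with $\rho(0)=0$ that is $C^1$, with $\rho'>0$, on $(0,r_0)$. The *KL inequality* holds at $x^*$ if, for some such $\rho$,

$$\rho'(|F(x)-F(x^*)|)\,\|\nabla F(x)\|\ge1$$

for all $x$ near $x^*$ with $0<|F(x)-F(x^*)|<r_0$.

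For $\theta\in[1/2,1)$ and $\mu>0$, the choice $\rho(s)=s^{1-\theta}/(\mu(1-\theta))$ gives the Łojasiewicz inequality

$$\|\nabla F(x)\|\ge\mu|F(x)-F(x^*)|^\theta\qquad\text{for all }x\text{ near }x^*.\tag{6}$$

**Definition 2.** We distinguish three regimes.

- $\kappa=0$: the permutations are arbitrary.
- $\kappa=1/2$: the permutations are independent and uniform.
- $\kappa=1$: the permutations are independent and uniform, and $F$ is $C^2$ near the point $x^*$ under consideration.

Given a constant momentum $\beta$ and a number $\sigma_*>0$, set

$$p=\frac{\theta}{3\theta-1},\qquad q=2p-1=\frac{1-\theta}{3\theta-1},\qquad\Lambda=\frac{(1-\beta)L\sigma_*}{\mu^3n^\kappa}.\tag{7}$$

### 4.2 Convergence of SMG under the KL inequality

The following length estimate is linear in the tolerances, which lets us track their constants.

**Proposition 1.** *Let $\{y_t\}$ be an inexact gradient sequence satisfying (4) for $t\ge T$. Fix $\bar F\in\mathbb R$, put $\Delta_t=F(y_t)-\bar F$, and let $\rho$ be a desingularizing function. Suppose that $\bar\Delta=\sup_{t\ge T}|\Delta_t|<r_0$, and that $\rho'(|\Delta_t|)G_t\ge1$ whenever $T\le t\le N+1$ and $\Delta_t\ne0$. Then*

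$$\sum_{t=T}^N\|y_{t+1}-y_t\|\le40\rho(\bar\Delta)+26\sum_{t\ge T}h_te_t.\tag{8}$$

**Theorem 2.** *Let Assumption 2 hold, with arbitrary permutations. If the KL inequality holds at an accumulation point $x^*$ of $\{\tilde x_t\}$, then $\{\tilde x_t\}$ has finite length, $\tilde x_t\to x^*$, and $\nabla F(x^*)=0$.*

**Remark 1.** Theorem 2 contains Theorem 5 of Liang and Xu (2025). Their coercivity assumption provides an accumulation point, and their growth and quasi-additivity assumptions are not needed. With $b_t=\sum_{j\ge t}\alpha_j^3$, one of their stepsize conditions is $\sum_t\alpha_t/\rho'(b_t)<\infty$. Concavity gives $\alpha_t^3\rho'(b_t)\le\rho(b_t)-\rho(b_{t+1})$, so the Cauchy–Schwarz inequality yields $\sum_t\alpha_t^2<\infty$.

### 4.3 Convergence rate of SMG under the Łojasiewicz inequality

**Proposition 2.** *Let an inexact gradient sequence converge to a point $x^*$ satisfying (6). If $\theta=1/2$, assume that $\mu^2h_t\le4$ for large $t$. Let $W_t>0$ decrease to zero and satisfy, for large $t$,*

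$$3e_t\le\mu W_t^\theta,\qquad W_t-W_{t+1}\le\tfrac1{16}\mu^2h_tW_t^{2\theta}.\tag{9}$$

*Then, for all large $T$,*

$$\|y_T-x^*\|\le\frac{40\,W_T^{1-\theta}}{\mu(1-\theta)}+26\sum_{t\ge T}h_te_t.$$

Combining this with Lemma 2 gives our main result.

**Theorem 3.** *Fix $\theta\in[1/2,1)$, $\mu,\sigma_*>0$, $\beta\in[0,1)$ and a regime $\kappa$. Run SMG with momentum $\beta$ and deterministic non-increasing stepsizes such that*

$$n\alpha_t=(40+o(1))\,\mu^{-2}\Lambda^{p-1}t^{-p}.\tag{10}$$

*The following holds surely if $\kappa=0$ and almost surely otherwise. If $\{\tilde x_t\}$ has an accumulation point $x^*$ satisfying (6) and $\sigma(x^*)\le\sigma_*$, then $x^*$ is stationary and*

$$\limsup_{T\to\infty}\;T^{q}\,\|\tilde x_T-x^*\|\le\frac{C}{(1-\theta)\mu}\left(\frac{(1-\beta)L\sigma_*}{\mu^3n^\kappa}\right)^{q},\tag{11}$$

*where $C$ is an absolute constant.*

For $\theta=1/2$, the stepsize (10) does not depend on $\Lambda$. Taking $\mu=2/c$ and letting $\sigma_*$ decrease to $\sigma(x^*)$ through rational values answers the question of Liang and Xu for their own stepsize.

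**Corollary 1.** *Run SMG with momentum $\beta$ and $\alpha_t=10c^2/(nt)$ under RR. Almost surely, if an accumulation point $x^*$ satisfies the KL inequality with $\rho(s)=c\sqrt s$, then*

$$\limsup_{T\to\infty}T\|\tilde x_T-x^*\|\le\frac{Cc^4(1-\beta)L\sigma(x^*)}{\sqrt n}.$$

*If $F$ is $C^2$ near $x^*$, then $\sqrt n$ can be replaced by $n$.*

### 4.4 Matching lower bounds

**Theorem 4.** *Fix $\theta\in[1/2,1)$ and $L,\mu,\sigma_*>0$, with $\mu^2\le L/128$ if $\theta=1/2$. Let $n\ge8$ be divisible by $4$, and let $\kappa\in\{0,\frac12,1\}$. There are an instance of (1) with $d\le3$ and an initial point with the following properties.*

*(a) Assumption 1 holds, $F$ is coercive, and $\sigma(\cdot)$ is bounded. The only stationary point is $x^*=0$, which satisfies (6) and $\sigma(0)=\sigma_*$. If $\kappa\in\{0,1\}$, all components are $C^2$.*

*(b) For every constant momentum $\beta\in[0,1)$ and every deterministic non-increasing sequence with $0<\alpha_t\le1/(20nL)$ and $\alpha_t=o(1/\log t)$,*

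$$\limsup_{T\to\infty}\;T^q\,\|\tilde x_T-x^*\|\ge\frac{c_\theta}{\mu}\left(\frac{(1-\beta)L\sigma_*}{\mu^3n^\kappa}\right)^q,\tag{12}$$

*where $c_\theta>0$ depends only on $\theta$. The bound holds for the cyclic order if $\kappa=0$, and almost surely under RR otherwise.*

**Remark 2.** The schedule (10), capped at $\alpha_t\le1/(20nL)$, belongs to the class in part (b). Thus (11) and (12) determine the optimal worst-case rate over that class, up to a factor depending on $\theta$. Both theorems include plain shuffling, which is the case $\beta=0$. Both are asymptotic: the epoch from which the upper bound takes effect may depend on the instance, on $n$ and on the trajectory.

### 4.5 Faster rates with increasing momentum

The factor $1-\beta$ in (12) suggests letting the momentum tend to one.

**Theorem 5.** *Let $\alpha_t\equiv\alpha\in(0,1/(20nL)]$. Let $\beta_t\in[0,1)$ be non-decreasing, with $1-\beta_t=\mathcal O(\lambda^t)$ for some $\lambda\in(0,1)$. For arbitrary permutations, if an accumulation point $x^*$ satisfies (6), then*

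$$\|\tilde x_T-x^*\|=\begin{cases}\mathcal O(\bar\lambda^T)\ \text{ for some }\bar\lambda\in(0,1),&\theta=1/2,\\[2pt]\mathcal O\big(T^{-\frac{1-\theta}{2\theta-1}}\big),&1/2<\theta<1.\end{cases}$$

**Remark 3.** These are the classical KL rates of exact descent methods (Attouch and Bolte, 2009). SMG attains them without knowing $\theta$ or $\mu$, and with no extra storage or gradient evaluations. Table 1 summarizes the comparison.

**Table 1.** Asymptotic rates for $\|\tilde x_T-x^*\|$ under (6), with $q=\frac{1-\theta}{3\theta-1}$.

| Result | Setting | Rate | Matching lower bound |
|---|---|---|---|
| Liang and Xu (2025) | SMG, any order, $\theta=1/2$ | $T^{-1}$ | not given |
| Qiu et al. (2024a) | $\beta=0$, any order | $T^{-q}$ | not given |
| Theorem 3 | SMG, any order | $((1-\beta)/T)^q$ | Theorem 4 |
| Theorem 3 | SMG, RR | $((1-\beta)/(\sqrt nT))^q$ | Theorem 4 |
| Theorem 3 | SMG, RR, $F\in C^2$ | $((1-\beta)/(nT))^q$ | Theorem 4 |
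| Theorem 5 | $\beta_t\uparrow1$, any order | $T^{-\frac{1-\theta}{2\theta-1}}$, or linear | not studied |

## 5. Conclusion

Under a local Łojasiewicz inequality, the last-iterate rate of SMG is governed by the bias of one epoch. Momentum scales this bias by $1-\beta$. Random reshuffling scales it by $n^{-1/2}$, or by $n^{-1}$ for $C^2$ objectives. The resulting rates are sharp for fixed momentum, and increasing momentum improves their exponent. It remains to bound the length of the transient phase, and to attain (11) without knowing the local parameters.

## Appendix A. Basic Estimates of SMG

**Lemma 3.** *Fix $x\in\mathbb R^d$ and an epoch $t$, and let $D=\max_{0\le i\le n}\|x_i^t-x\|$. Then $\|v_t-\nabla F(x)\|\le LD$, and*

$$\|x_i^t-x_t+\gamma_tP_i^{\pi^t}(x)\|\le\eta_t\big(\|v_{t-1}\|+\|\nabla F(x)\|+LD\big),\tag{13}$$

$$(1-L\eta_t)D\le\|x_t-x\|+\eta_t\big(\|v_{t-1}\|+\|\nabla F(x)\|\big)+\varepsilon_t\sigma(x).\tag{14}$$

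**Proof.** The vector $g_j^t$ is within $LD$ of $\nabla F(x)+\zeta_{\pi^t(j+1)}(x)$. Averaging over $j$ gives the first claim. Substitution into

$$x_i^t=x_t-i\alpha_t\beta_tv_{t-1}-\gamma_t\sum_{j<i}g_j^t\tag{15}$$

gives (13). Since $\|P_i^\pi(x)\|\le n\sigma(x)$, (14) follows. ■

**Lemma 4.** *If $0<Lh\le1$ and $\|g-\nabla F(y)\|\le\frac14\|\nabla F(y)\|+e$, then*

$$F(y-hg)\le F(y)-\tfrac h4\|\nabla F(y)\|^2+he^2.$$

**Proof.** The descent lemma gives

$$F(y-hg)\le F(y)-\tfrac h2\|\nabla F(y)\|^2+\tfrac h2\|g-\nabla F(y)\|^2.$$

The last squared norm is at most $\frac18\|\nabla F(y)\|^2+2e^2$. ■

For a coordinate $u$ of $\mathbb R^d$, we write $u_i^t$, $u_t$, $\bar u_t$ and $v_t^u$ for that coordinate of $x_i^t$, $x_t$, $y_t$ and $v_t$, respectively.

**Lemma 5.** *Let $L\eta_t\le1/20$ for all $t$. Suppose that $u_1>0$, and that $\partial_uf_i(x)\le Lu$ for all $i$ whenever $u>0$. Then, for all $t$ and $0\le i\le j\le n$,*

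$$u_j^t\ge u_i^t/2>0,\qquad v_{t-1}^u\le2Lu_t,\qquad\bar u_t>0.$$

**Proof.** Assume that $u_t>0$ and $v_{t-1}^u\le2Lu_t$, as is true for $t=1$. Suppose that $u_0^t,\dots,u_{j-1}^t$ are positive, with maximum $M$. Each of the first $j$ steps lowers $u$ by at most $2\alpha_tLM$. Counting from the index where $M$ is attained gives $u_j^t\ge(1-2L\eta_t)M\ge M/2$.

Induction on $j$ proves the first claim for epoch $t$. It follows that $v_t^u\le L\max_iu_i^t\le2Lu_{t+1}$, which closes the induction on $t$. Finally, $\bar u_t\ge(1-2L\eta_t)u_t>0$. ■

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Let $R_t=(\|v_t-\nabla F(y_t)\|-G_t/4)_+$, and take $t$ large enough that $L\eta_{t-1}\le1/20$. By (2), $G_{t-1}\le G_t+\|v_{t-1}\|/10$. Together with $\|v_{t-1}\|\le\frac54G_{t-1}+R_{t-1}$, this yields

$$\|v_{t-1}\|\le(10G_t+8R_{t-1})/7.$$

Apply Lemma 3 at $x=y_t$, using $\|x_t-y_t\|\le\eta_t\|v_{t-1}\|$:

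$$\|v_t-\nabla F(y_t)\|\le\frac{2\|v_{t-1}\|+G_t}{19}+2L\varepsilon_t\sigma(y_t)\le\frac{27G_t+16R_{t-1}}{133}+2L\varepsilon_t\sigma(y_t).$$

Hence $R_t\le R_{t-1}/8+2L\varepsilon_t\sigma(y_t)$. Put $M_t=1+\max_{j\le t}(F(y_j)-f^*)$. Unrolling the recursion and using (3), we find a constant $C_1$ such that $R_t\le C_1\sqrt{M_t}\,\bar e_t$ for large $t$.

The sequence $\bar e_t$ is non-increasing. Monotonicity of $\eta_t$ gives

$$\sum_t\eta_t\varepsilon_{(t-j)\vee1}\le j\eta_1\varepsilon_1+\sum_t\eta_t\varepsilon_t,$$

so $\sum_th_t\bar e_t<\infty$. Lemma 4 with $e=R_t$ gives $M_{t+1}\le(1+C_1^2h_t\bar e_t^2)M_t$. Thus $M_t$ is bounded and $R_t=\mathcal O(\bar e_t)$. The conditions on $h_t$ follow from $\eta_{t+1}\le h_t\le2\eta_t$. ■

### B.2 Proof of Theorem 1

By Lemmas 1 and 4, $F(y_t)$ converges and $\sum_th_tG_t^2<\infty$. By (3) and (4), $G_t$ and $v_t$ are bounded. Therefore $|G_{t+1}-G_t|=\mathcal O(h_t)$. Also, $G_{t+1}\le2G_t+e_t$ for large $t$, so

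$$|G_{t+1}^3-G_t^3|=\mathcal O\big(h_t(G_t^2+e_t^2)\big).$$

The right side is summable, so $G_t$ converges. Its limit is zero because $\sum_th_t=\infty$. For the same reason, the monotone sequence $e_t$ tends to zero. Hence $v_t\to0$ and $x_t-y_t\to0$. Smoothness transfers the remaining conclusions from $y_t$ to $x_t$. ■

### B.3 Proof of Lemma 2

Apply Lemma 3 at $x=x_t$, and denote the corresponding $D$ by $D_t$. Since $x_t$ is bounded, (14) gives $D_t=\mathcal O(\eta_t(1+\|v_{t-1}\|))$. Thus $\|v_t\|\le\frac12\|v_{t-1}\|+\mathcal O(1)$ for large $t$, and $v_t$ is bounded. It follows that $D_t=\mathcal O(\eta_t)$ and $v_t\to\nabla F(x^*)=0$. The three relations in (5) now follow from the definition of $y_t$, from (13), and from smoothness, respectively.

Below we omit the argument $x_t$ from $P_i^\pi$, $\zeta_i$ and $\sigma$. The symbol $\mathbb E_\pi$ denotes the average over permutations with $x_t$ fixed. Smoothness gives

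$$\|V_t(\pi)-\nabla F(x_t)\|\le\frac{L\gamma_t}n\sum_{i=0}^{n-1}\|P_i^\pi\|.$$

Part (a) follows from $\|P_i^\pi\|\le n\sigma$. Since $\sum_j\zeta_j=0$, we have $\mathbb E_\pi\langle\zeta_{\pi(j)},\zeta_{\pi(k)}\rangle=-\sigma^2/(n-1)$ for $j\ne k$. Thus $\mathbb E_\pi\|P_i^\pi\|^2=\frac{i(n-i)}{n-1}\sigma^2\le n\sigma^2$, which proves (b).

For (c), fix $i$ and $k\in[n]$. Obtain $\pi'$ from $\pi$ by exchanging positions $i+1$ and $k$. Then $\pi'$ is uniform, $\pi'(i+1)=\pi(k)$, and

$$P_i^{\pi'}-P_i^\pi=\mathbf 1_{\{k\le i\}}(\zeta_{\pi(i+1)}-\zeta_{\pi(k)}).$$

Consequently,

$$\big\|\mathbb E_\pi\nabla f_{\pi(i+1)}(x_t-\gamma_tP_i^\pi)-\mathbb E_\pi\nabla f_{\pi(k)}(x_t-\gamma_tP_i^\pi)\big\|\le2L\gamma_t\sigma\,\mathbf 1_{\{k\le i\}}.$$

Averaging over $k$ and $i$ gives

$$\Big\|\bar V_t-\frac1n\sum_{i=0}^{n-1}\mathbb E_\pi\nabla F(x_t-\gamma_tP_i^\pi)\Big\|\le L\gamma_t\sigma.$$

Continuity of the Hessian yields, uniformly in $i$ and $\pi$,

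$$\nabla F(x_t-\gamma_tP_i^\pi)=\nabla F(x_t)-\gamma_t\nabla^2F(x^*)P_i^\pi+o(\eta_t).$$

Since $\mathbb E_\pi P_i^\pi=0$ and $\gamma_t=\varepsilon_t/n$, part (c) follows. ■

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 1

For $|s|<r_0$, define

$$\rho_t(s)=\int_0^s\min\{\rho'(|r|),1/e_t\}\,dr.$$

This function is odd, increasing and $1/e_t$-Lipschitz, and $|\rho_t(s)|\le\rho(|s|)$. We claim that, for $T\le t\le N$,

$$h_tG_t\le16\big(\rho_t(\Delta_t)-\rho_t(\Delta_{t+1})\big)+20h_te_t.\tag{16}$$

Suppose first that $G_t\le4e_t$. Lemma 4 gives $\Delta_{t+1}\le\Delta_t+h_te_t^2$. The difference in parentheses is therefore at least $-h_te_t$, and (16) holds.

Suppose next that $G_t>4e_t$. Lemma 4 gives $\Delta_t-\Delta_{t+1}\ge h_tG_t^2/8$, and (4) gives $G_{t+1}\le2G_t$. Apply the KL inequality at the endpoint of $[\Delta_{t+1},\Delta_t]$ with larger absolute value. As $\rho'$ is non-increasing, the integrand defining $\rho_t$ is at least $1/(2G_t)$ on this interval. The difference in parentheses is thus at least $h_tG_t/16$, which proves (16).

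Because $e_t$ is non-increasing, each function $\rho_t-\rho_{t-1}$ is non-decreasing. Therefore

$$\begin{aligned}\sum_{t=T}^N\big(\rho_t(\Delta_t)-\rho_t(\Delta_{t+1})\big)&=\rho_T(\Delta_T)-\rho_N(\Delta_{N+1})+\sum_{t=T+1}^N(\rho_t-\rho_{t-1})(\Delta_t)\\&\le\rho_T(\bar\Delta)+\rho_N(\bar\Delta)+\sum_{t=T+1}^N(\rho_t-\rho_{t-1})(\bar\Delta)\le2\rho(\bar\Delta).\end{aligned}$$

Summing (16) and using $\|y_{t+1}-y_t\|\le h_t(\frac54G_t+e_t)$ proves (8). ■

### C.2 Proof of Theorem 2

By Theorem 1, $x^*$ is stationary and is an accumulation point of $\{y_t\}$. Moreover, $F(y_t)\to F(x^*)$ and $y_{t+1}-y_t\to0$.

Let the KL inequality hold on the ball of radius $3\delta$ around $x^*$, and take $\bar F=F(x^*)$. Choose $T$ large such that $\|y_T-x^*\|$, the right side of (8), and all step lengths from time $T$ onward are less than $\delta$.

The points $y_T$ and $y_{T+1}$ lie in the ball. If $y_T,\dots,y_{N+1}$ lie in it, then (8) gives $\|y_{N+1}-x^*\|<2\delta$, so $y_{N+2}$ lies in it too. Hence (8) holds for all $N$, and $\sum_th_t\|v_t\|<\infty$. Finally,

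$$\|x_{t+1}-x_t\|\le h_{t-1}\|v_{t-1}\|+h_t\|v_t\|\qquad(t\ge2).$$

Thus $\{x_t\}$ has finite length, and its limit is $x^*$. ■

### C.3 Proof of Proposition 2

Put $\Delta_t=F(y_t)-F(x^*)$. For large $t$, Lemma 4, (6) and (9) give

$$\Delta_{t+1}\le\Delta_t-\tfrac14\mu^2h_t|\Delta_t|^{2\theta}+\tfrac18\mu^2h_tW_t^{2\theta}.\tag{17}$$

If $\Delta_t<-W_t$ at such an index, then $\Delta_{t+1}<\Delta_t<-W_{t+1}$. By induction the sequence keeps decreasing, contrary to $\Delta_t\to0$. Hence $\Delta_t\ge-W_t$ for all large $t$.

For large $t$, the map $s\mapsto s-\frac14\mu^2h_t|s|^{2\theta}$ is non-decreasing on a fixed neighborhood of zero. Therefore $\Delta_t\le W_t$ implies

$$\Delta_{t+1}\le W_t-\tfrac18\mu^2h_tW_t^{2\theta}\le W_{t+1}.$$

It remains to exclude the possibility that $\Delta_t>W_t$ for all large $t$. In that case, put $a_t=\mu^2h_tW_t^{2\theta-1}/16$, which is eventually at most $1/4$. By (17) and (9),

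$$\Delta_{t+1}\le(1-2a_t)\Delta_t\le(1-a_t)^2\Delta_t\le(W_{t+1}/W_t)^2\Delta_t.$$

Then $\Delta_t=\mathcal O(W_t^2)$, which contradicts $\Delta_t>W_t$ and $W_t\to0$.

We conclude that $|\Delta_t|\le W_t$ eventually. Apply Proposition 1 with $\rho(s)=s^{1-\theta}/(\mu(1-\theta))$ and let $N\to\infty$. ■

### C.4 Proof of Theorem 3

Since $1/2<p\le1$, Assumption 2 holds. On any trajectory with an accumulation point as in the statement, Theorem 2 gives $x_t\to x^*$ and $\nabla F(x^*)=0$. Thus Lemma 2 applies.

If $\kappa=0$, set $\xi_t=0$. Otherwise, set $\xi_t=V_t(\pi^t)-\bar V_t$. These are martingale differences, each taking finitely many values. By Lemma 2(a), their conditional second moments are at most $4L^2\varepsilon_t^2\sigma(x_t)^2$, which is summable on the trajectories under consideration.

A square-integrable martingale converges almost surely on the event that its conditional variances are summable (Hall and Heyde, 1980, Chapter 2). After discarding one null set, we may therefore assume that $\sum_t\xi_t$ converges. Since $h_t$ is non-increasing, Abel summation shows that $\Xi_t=\sum_{j\ge t}h_j\xi_j$ exists and

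$$\|\Xi_t\|\le h_t\sup_{k\ge t}\Big\|\sum_{j=t}^k\xi_j\Big\|=o(\eta_t).$$

The sequence $\hat y_t=y_t-\Xi_t$ satisfies

$$\hat y_{t+1}=\hat y_t-h_t(v_t-\xi_t),\qquad\hat y_t=x_t+o(\eta_t).$$

By (5) and the part of Lemma 2 corresponding to $\kappa$,

$$\|v_t-\xi_t-\nabla F(\hat y_t)\|\le(\mu^3\Lambda+o(1))\eta_t.$$

In view of (10), $\{\hat y_t\}$ is an inexact gradient sequence with $e_t=80\mu(\Lambda/t)^p$.

Take $W_t=(240(\Lambda/t)^p)^{1/\theta}$, so that $3e_t=\mu W_t^\theta$. Since $p/\theta\le2$ and $(2\theta-1)p/\theta=1-p$,

$$W_t-W_{t+1}\le\frac{2W_t}t,\qquad\frac{\mu^2h_tW_t^{2\theta-1}}{16}\ge\frac{5/2-o(1)}t.$$

Thus (9) holds. Also,

$$W_T^{1-\theta}\le240(\Lambda/T)^q,\qquad\sum_{t\ge T}h_te_t=\frac{3200+o(1)}{q\mu}(\Lambda/T)^q.$$

Proposition 2 and $1/q\le2/(1-\theta)$ give the bound (11) for $\hat y_T$, with $C=2\cdot10^5$. Finally, $\tilde x_T-\hat y_{T+1}=o(T^{-p})$ and $p\ge q$, so the same bound holds for $\tilde x_T$. ■

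### C.5 Proof of Theorem 4

Put $\nu=\theta/(1-\theta)\ge1$ and $K=(4\mu)^{\nu+1}$. Define an even $C^2$ function $\phi$ by

$$\phi(0)=\phi'(0)=0,\qquad\phi''(u)=\min\{\nu K|u|^{\nu-1},L/2\}.$$

For $\nu=1$, this means $\phi''\equiv K\le L/8$. The function $\phi$ grows quadratically at infinity. For $u>0$, we have $0<\phi'(u)\le Ku^\nu$, with equality near zero. In particular,

$$|\phi'(u)|\ge4\mu\,\phi(u)^\theta\qquad\text{near }0.\tag{18}$$

Split $[n]$ into four consecutive blocks of length $m=n/4$. On these blocks, let $s_i$ take the values $1,1,-1,-1$ and let $\tau_i$ take the values $0,1,0,-1$. Write $S_i=S_i(\pi)=\sum_{j\le i}s_{\pi(j)}$.

**Step 1: the instances.** For $\kappa\in\{0,1\}$, start at $(1,1)$ and take

$$f_i(z,u)=\phi(z)+\phi(u)+\sigma_*s_iu+\tfrac L2\tau_i(1-\cos u).\tag{19}$$

Then $F=\phi(z)+\phi(u)$. The components are bounded below, and their Hessians have eigenvalues in $[-L/2,L]$. Inequality (6) follows from (18) and subadditivity of $s\mapsto s^\theta$. The other claims in (a) are immediate.

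For $\kappa=1/2$, define

$$Z=\{0\}\cup\{4^{-k}:k\ge0\},\qquad\psi(u)=\operatorname{dist}(u,Z)+|u|,\qquad\Psi(u)=\int_0^u\psi,$$

$$Q(u,w)=\Psi(u+w)+\Psi(u-w)-2\Psi(u).$$

Start at $(z,u,w)=(1,1,0)$ and take

$$F_0=\phi(z)+\phi(u)+\tfrac L4w^2,\qquad F=F_0-\tfrac L{32}Q,\qquad f_i=F+\sigma_*s_iw.\tag{20}$$

Since $\psi$ is $2$-Lipschitz, $\nabla Q$ is $12$-Lipschitz and

$$|\partial_uQ|\le4|w|,\qquad|\partial_wQ|\le4|w|,\qquad|Q|\le2w^2.$$

Hence the components are $L$-smooth, and

$$\tfrac34F_0\le F\le\tfrac54F_0,\qquad\|\nabla F\|\ge\tfrac35\|\nabla F_0\|.$$

The function $Lw^2/4$ also satisfies (18) near zero; for $\theta=1/2$ this uses the restriction on $\mu$. Thus, near the origin,

$$F^\theta\le\frac54\cdot\frac{\sqrt3}{4\mu}\cdot\frac53\|\nabla F\|\le\frac{\|\nabla F\|}\mu.$$

These estimates and $\sigma(\cdot)\equiv\sigma_*$ prove (a).

For (b), introduce

$$\ell=\limsup_{T\to\infty}T^q\|x_T\|,\quad\ell_0=\frac{\Lambda^q}\mu,\quad B=\mu^3\Lambda,\quad a_0=\frac{\Lambda^{p-1}}{128\mu^2},\quad A=\limsup_{t\to\infty}t^p\eta_t.$$

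We must prove $\ell\ge c_\theta\ell_0$. The identities $p=q\nu$ and $1-p=q(\nu-1)$ give

$$Ba_0^2\asymp\ell_0,\qquad Ba_0/K\asymp\ell_0^\nu,\qquad Ka_0\asymp\ell_0^{1-\nu},\tag{21}$$

where $\asymp$ denotes equality up to a positive factor depending only on $\theta$. We need only consider trajectories with $\ell<\infty$. On these, $x_t\to0$ and Lemma 2 applies.

**Step 2: small stepsizes, $A\le a_0$.** In both instances, Lemma 5 applies to $z$. This coordinate is therefore positive and non-increasing along all inner steps, and $z_{t+1}\ge z_t/2$. For $t\ge2$,

$$0\le z_t-z_{t+1}\le\eta_t\phi'(z_{t-1})\le K\eta_t(2z_t)^\nu.$$

If $\nu=1$, then $p=q=1$, $4Ka_0=1/2$, and $\eta_t\le2a_0/t$ eventually. Thus $z_{t+1}\ge(1-\frac1{2t})z_t$ for large $t$, which forces $\ell=\infty$.

If $\nu>1$, the mean value theorem gives

$$z_{t+1}^{1-\nu}-z_t^{1-\nu}\le(\nu-1)4^\nu K\eta_t.$$

Summation yields $z_T^{1-\nu}\le(4^\nu Ka_0/q+o(1))T^{q(\nu-1)}$. By (21), $\ell\ge c_\theta\ell_0$.

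**Step 3: large stepsizes, $A>a_0$, with $\kappa\in\{0,1\}$.** Let $k_i=\phi''(0)+L\tau_i/2$ and

$$X(\pi)=\frac1{n^2}\sum_{i=0}^{n-1}k_{\pi(i+1)}S_i(\pi).$$

The $u$-coordinate of $P_i^\pi(x_t)$ is $\sigma_*S_i+o(1)$. A first-order expansion of the component gradients in (5) gives

$$v_t^u=\phi'(u_t)-(1-\beta)\sigma_*\eta_tX(\pi^t)+o(\eta_t).\tag{22}$$

For the identity permutation, $S_i\ge0$ and $\sum_i\tau_{i+1}S_i=m(m-1)\ge n^2/32$. Hence $X(\mathrm{id})\ge L/64$.

For a uniform permutation and $j\le i$,

$$\mathbb E[k_{\pi(i+1)}s_{\pi(j)}]=-\frac{\sum_lk_ls_l}{n(n-1)}=-\frac L{4(n-1)}.$$

Hence $\mathbb EX=-L/(8n)$. Set $\bar X=X(\mathrm{id})$ if $\kappa=0$, and $\bar X=\mathbb EX$ if $\kappa=1$. In both cases, $(1-\beta)\sigma_*|\bar X|\ge B/64$.

There is a deterministic infinite set of epochs $T$ such that

$$\eta_T\ge a_0T^{-p},\qquad\eta_t\le3\eta_T\quad(T/2\le t\le T).$$

Indeed, if $A<\infty$, take large $T$ along which $T^p\eta_T\to A$. If $A=\infty$, take large $T$ at which $t^p\eta_t$ attains its running maximum.

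For such $T$, let $J=\{t:T/2\le t<T\}$ and $H=\sum_{t\in J}h_t$. Then $H\ge(T-1)\eta_T/2$, so $H$ is bounded away from zero. The weights $h_t\eta_t/\eta_T^2$ are at most $9$ on $J$. Hoeffding's inequality and the Borel–Cantelli lemma give, almost surely,

$$\sum_{t\in J}h_t\eta_t\big(X(\pi^t)-\bar X\big)=\mathcal O(T^{2/3}\eta_T^2)=o(H\eta_T).$$

For $\kappa=0$, this sum is zero.

Now sum the $u$-coordinate of (2) over $J$ and use (22). For $T/2\le t\le T$, we have $|u_t|\le(2\ell+o(1))T^{-q}$ and $\bar u_t-u_t=o(\eta_T)$. Therefore

$$\frac B{64}H\eta_T\le(4\ell+o(1))T^{-q}+HK(2\ell+o(1))^\nu T^{-p}+o(H\eta_T).$$

Divide by $H\eta_T$ and let $T\to\infty$. Since $q+1=2p$,

$$\frac B{64}\le\frac{8\ell}{a_0^2}+\frac{K(2\ell)^\nu}{a_0}.$$

One of the two terms is at least $B/128$. In either case, (21) gives $\ell\ge c_\theta\ell_0$.

**Step 4: large stepsizes, $A>a_0$, with $\kappa=1/2$.** We show that oscillation in $w$ prevents $u$ from passing a point of $Z$ until the stepsize is sufficiently small.

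*The barriers.* For $c\in Z$, we have $\psi(c)=c$, so

$$\partial_uQ(c,w)\ge\operatorname{dist}(c+|w|,Z)+2(|w|-c)_+\ge\tfrac23|w|.$$

For the last inequality, the first term equals $|w|$ when $|w|\le3c/2$, and the second is at least $2|w|/3$ otherwise. By $L$-smoothness,

$$\partial_uF(z,u,w)\le Kc^\nu+L|u-c|-\tfrac L{48}|w|\qquad(c\in Z).\tag{23}$$

Taking $c=0$ shows that Lemma 5 applies to $u$. In particular, $\bar u_t>0$ for all $t$.

*The oscillation.* Define

$$\omega_t=\frac1n\sum_{i=0}^{n-1}|w_i^t|,\qquad Y_t=n^{-3/2}\min_{a,a'\in\mathbb R}\sum_{i=0}^{n-1}|S_i(\pi^t)-a-a'i|.$$

By (15) and $|\partial_wF|\le L|w|$, the quantity $w_i^t+\gamma_t\sigma_*S_i(\pi^t)$ is within $L\eta_t\omega_t$ of an affine function of $i$. Thus $\gamma_t\sigma_*\sqrt n\,Y_t\le2\omega_t$, or equivalently

$$L\omega_t\ge B\eta_tY_t/2.\tag{24}$$

The variables $Y_t$ are independent and identically distributed, with finitely many values. All these values are positive, because the first $n-1$ signs cannot all agree.

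We next show that $\mathbb EY_t>1/28$. Second differences vanish on affine functions, so

$$\sum_{i=0}^{m-1}|S_{i+2m}-2S_{i+m}+S_i|\le2n^{3/2}Y_t.$$

Each summand has the law of $|U|$, where $U=\sum_{j=1}^m(s_{\pi(j)}-s_{\pi(j+m)})$. Condition on the $m$ unordered pairs $\{\pi(j),\pi(j+m)\}$. Then $U/2$ is a sum of $N'$ independent uniform signs, where $N'\le m$ counts the pairs with opposite signs. Moreover, $\mathbb EN'\ge m/2$.

Such a sum has second moment $N'$ and fourth moment at most $3N'^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{N'/3}\ge N'/\sqrt{3m}$. Hence $\mathbb E|U|\ge\sqrt{m/3}$ and $\mathbb EY_t\ge1/(8\sqrt{12})>1/28$.

It follows that $\mathbb E\exp(\lambda_0(1/50-Y_t))\le1$ for some $\lambda_0>0$. Set

$$M_k=\sup_{N\ge k}\sum_{t=k}^{N-1}\big(\tfrac1{50}-Y_t\big).$$

The maximal inequality for non-negative supermartingales gives $\mathbb P(M_k>r)\le e^{-\lambda_0r}$. By the Borel–Cantelli lemma, $M_k=\mathcal O(\log k)$ almost surely. Since $h_t$ is non-increasing and $h_t=o(1/\log t)$, Abel summation shows that, almost surely, there is $t_1$ with

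$$\sum_{t=k}^{N-1}h_t\big(\tfrac1{50}-Y_t\big)\le h_kM_k\le\frac1{100L}\qquad(N>k\ge t_1).\tag{25}$$

*The barriers are not crossed early.* The vectors $P_i^\pi$ have zero $u$-coordinate, so (5) gives $u_i^t=\bar u_t+o(\eta_t)$. Average (23) over an epoch and use (24). Because $Y_t$ is bounded away from zero, we can enlarge $t_1$ so that

$$v_t^u\le Kc^\nu+L|\bar u_t-c|-B\eta_tY_t/100\qquad(t\ge t_1,\ c\in Z).\tag{26}$$

Fix a large $T$ and put $b=B\eta_T/(10^4L)$. Let $c$ be the largest element of $Z$ with $Kc^\nu\le Lb$. For all sufficiently large $T$,

$$\tfrac14(Lb/K)^{1/\nu}\le c\le\bar u_{t_1},\qquad b\le c/2.$$

The last inequality follows from $b\to0$ if $\nu>1$, and from $K\le L/8$ if $\nu=1$. For $t_1\le t<T$, we have $\eta_t\ge\eta_T$, so (26) gives

$$\bar u_{t+1}-\bar u_t\ge Lh_t\big(100bY_t-b-|\bar u_t-c|\big).\tag{27}$$

Suppose that $\bar u_N<c-b$ for some $N\in(t_1,T]$, and take the first such $N$. Let $k$ be the last index in $[t_1,N)$ with $\bar u_k\ge c$. If $\bar u_k>c+b$, then (27) gives

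$$\bar u_{k+1}-c\ge(1-2Lh_k)(\bar u_k-c)>0,$$

contrary to the choice of $k$ and $N$. Hence $|\bar u_t-c|\le b$ for all $k\le t<N$. Summing (27) and applying (25), we obtain

$$\bar u_N\ge c-100Lb\sum_{t=k}^{N-1}h_t\big(\tfrac1{50}-Y_t\big)\ge c-b,$$

a contradiction.

Thus $\bar u_T\ge c-b\ge c/2$ for all large $T$. Since $u_T=\bar u_T+o(\eta_T)$ and $\nu\ge1$,

$$u_T\ge\big(\tfrac18-o(1)\big)\Big(\frac{B\eta_T}{10^4K}\Big)^{1/\nu}.$$

Using $p=q\nu$ and $A>a_0$, we conclude that $\ell\ge\frac18(Ba_0/(10^4K))^{1/\nu}$. By (21), this proves (12). ■

### C.6 Proof of Theorem 5

Put $\eta=n\alpha$. Assumption 2 holds and $\eta\le h_t\le2\eta$. Theorems 1 and 2 give $y_t\to x^*$. Lemma 1 gives $e_t=\mathcal O(\lambda_1^t)$ for any $\lambda_1\in(\lambda\vee\frac18,1)$.

If $\theta>1/2$, take

$$W_t=\Big(\frac{16}{(2\theta-1)\mu^2\eta\,t}\Big)^{1/(2\theta-1)}.$$

Then $W_t-W_{t+1}\le W_t/((2\theta-1)t)=\mu^2\eta W_t^{2\theta}/16$.

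If $\theta=1/2$, first decrease $\mu$, if necessary, so that $\mu^2\eta\le2$. Then take $W_t=\lambda_2^t$, where $\max\{\lambda_1^2,1-\mu^2\eta/16\}<\lambda_2<1$.

In both cases (9) holds for large $t$, and Proposition 2 gives the stated rate for $y_T$. The inequality $\|x_T-y_T\|\le\|y_T-y_{T-1}\|$ transfers it to the SMG iterates. ■
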